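\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\MF}{\mathcal M}
\newcommand{\X}{\mathcal X}
\newcommand{\HH}{\mathcal H}
\newcommand{\VV}{\mathcal V}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{\bf Computer code calibration with a thresholded Mat\'ern discrepancy: the link selects the loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a computer code is corrected by a discrepancy term, the likelihood cannot separate the calibration parameter from the discrepancy. A recent mixture approach to code validation thresholds the discrepancy in order to locate the inputs where the code fails. In this paper, we determine what such a transformation does to the posterior. The discrepancy is modeled as $h(W)$, where $W$ is a Mat\'ern process and $h$ is a monotone link. We assume Gaussian noise, a space-filling design, compactly supported parameter priors, and a real discrepancy smoother than the paths of $W$. For smooth links with slope bounded above and below, and for links with flat parts when the Mat\'ern smoothness is at most $1/2$, the posterior of the calibration parameter satisfies a large deviation principle with an explicit rate function. The rate is an integrated loss, and the loss is a power of the slope of $h$. With the exponential kernel, every continuous loss on a bounded range is realized by some link. Soft thresholding selects the parameter for which the code is exact on the largest set, when that parameter is unique. The allocation probabilities then recover this set, however small its volume, if its boundary is negligible. In contrast, if the code is never exact everywhere and can be moved entirely beyond a fixed hard threshold, hard thresholding rejects every parameter for which the code is exact somewhere and flags almost all observations.
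\end{abstract}

\section{Introduction}

A computer code $f(x,\theta)$ is usually an imperfect description of the physical response $r(x)$ that it stands for. Its users want to know the value of $\theta$, and the inputs $x$ at which the code can be trusted. Kennedy and O'Hagan \cite{KOH} account for the imperfection with a Gaussian-process discrepancy. Since any change in $\theta$ can be absorbed by the discrepancy, more data do not by themselves answer either question \cite{BO}.

Several remedies have been studied. One may build physical knowledge into the discrepancy prior \cite{BO}. One may also define the target as the minimizer of an $L^2$ loss \cite{TW15,TW16}, and approach it through orthogonal priors \cite{Plumlee}, scaled priors \cite{GW} or projected posteriors \cite{XX}. Gibbs posteriors allow other losses by giving up the likelihood \cite{Woody}. For local validation, Li, Zhang and Tuo \cite{LZT} test prespecified subdomains at the $L^2$ parameter. Wang \cite{Wang} estimates the physical parameter and the faulty region together, for a discrepancy that is sparse in a known library and supported on whole bins of a fixed partition.

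Our starting point is the proposal of Soleimani, Barbillon, Kamary and Keller \cite{SBKK}. Following \cite{KMRR}, they embed the pure code and the corrected code in a mixture, and they switch the correction off wherever the Gaussian process is smaller in magnitude than a threshold. The threshold is intended as a local diagnostic. In their ball-drop experiment, however, it also moves the posterior of the initial height from about $49$ to about $46.6$, close to the nominal value. They give no large-sample theory. Can transforming the discrepancy really remove the confounding, and if so, which parameter does the posterior learn?

In this paper, we answer this question for discrepancies $h(W)$, where $W$ is a Mat\'ern process of smoothness $\nu$ on $[0,1]^p$. We assume Gaussian noise, a space-filling design, compactly supported parameter priors, and that $r-f(\cdot,\theta)$ is smoother than the paths of $W$. The code may be nonlinear. For a uniform design and a code that is never exact everywhere, Theorem~\ref{thm:main} gives, in the sense of large deviations,
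\begin{equation}\label{eq:informal}
\Pi(d\theta\mid Y)\approx\exp\Big\{-c_*n^{\beta}\int\rho_h\big(r(x)-f(x,\theta)\big)\,dx\Big\}\,d\theta,
\qquad \rho_h=(h'\circ h^{-1})^{2\beta},
\end{equation}
up to normalization. Here $\beta=p/(2\nu+p)$ and $c_*$ is explicit. The link is smooth with slope bounded above and below, except that it may have flat parts when $\nu\le1/2$.

Choosing a link therefore amounts to choosing a loss. The Kennedy--O'Hagan model is the degenerate case in which the loss is constant. Any sufficiently smooth loss on a bounded range can be obtained from an ordinary posterior, under a prior that does not depend on $n$ and in which $\theta$ and the discrepancy are independent (Corollary~\ref{cor:loss}). Soft thresholding gives the loss $\one\{t\ne0\}$. It recovers the parameter with the largest validity domain, if unique, and also that domain, if its boundary is null (Theorem~\ref{thm:soft}). No minimal size of the discrepancy and no majority of valid inputs is required. The hard threshold of \cite{SBKK} behaves in the opposite way: for an inexact code with a sufficiently free intercept, it pushes the code away from the data (Theorem~\ref{thm:hard}).

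Several ingredients come from earlier work. Transformed Gaussian processes appear in \cite{Snelson}, and the soft-thresholded process is due to Kang, Reich and Staicu \cite{KRS}, who proved selection consistency in scalar-on-image regression. Identification by the largest valid set is a continuous form of the plurality rule for invalid instruments \cite{Guo}, and estimating such a set is related to baseline zone estimation \cite{MBW}. Eigenvalue asymptotics were applied to Gaussian-process marginal likelihoods in \cite{SKF,JBM}, and Jiang and Tokdar \cite{JT} select variables by comparing small-ball exponents of different orders. Here the competing values of $\theta$ have exponents of the same order. We therefore need the exact constant for a non-Gaussian prior, including links that are neither smooth nor invertible. To our knowledge, \eqref{eq:informal} and its consequences for calibration are new.

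Section~\ref{sec:model} sets out the model and the assumptions. Section~\ref{sec:results} states the results, Section~\ref{sec:ball} applies them to the ball-drop model, and Section~\ref{sec:conc} concludes. The proofs are in the appendix.

\section{Statistical modeling framework}\label{sec:model}

{\bf\large Models in competition.} Let $\X=[0,1]^p$. The field data are $y_i=r(x_i)+\lambda_0z_i$, $i=1,\dots,n$, with independent standard normal $z_i$. We write $P_0$ for the law of $Y=(y_1,\dots,y_n)$. The discrepancy that the code needs at $\theta\in\Theta\subset\R^d$, and its validity domain, are
\[
\delta_\theta=r-f(\cdot,\theta),\qquad \VV(\theta)=\{x\in\X:\delta_\theta(x)=0\}.
\]
We call the code \emph{inexact} if $\delta_\theta\not\equiv0$ for every $\theta\in\Theta$. The pure-code model $\MF_0$ has mean $f(x,\theta)$. The corrected model $\MF_1$ has mean $f(x,\theta)+h(W(x))$, where $h:\R\to\R$ is a fixed link.

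\medskip\noindent
{\bf\large Mixture of $\MF_0$ and $\MF_1$.} The fitted model is
\begin{equation}\label{eq:model}
y_i=f(x_i,\theta)+\xi_i\,h(W(x_i))+\lambda z_i,\qquad \xi_i\overset{\rm iid}{\sim}\mathrm{Bernoulli}(1-\alpha).
\end{equation}
The allocation of observation $i$ is $\zeta_i=\xi_i\one\{h(W(x_i))\ne0\}$, and its inclusion probability is $\hat p_i=\Pi(\zeta_i=1\mid Y)$. The identity link gives the plain mixture of \cite{SBKK}. For $s>0$, put
\[
h_{\rm hard}(w)=w\,\one\{|w|>s\},\qquad h_{\rm soft}(w)=\operatorname{sign}(w)(|w|-s)_+ .
\]
Under both links, $\PP(\zeta_i=1\mid W,\alpha)=(1-\alpha)\one\{|W(x_i)|>s\}$. The first is the thresholded model of \cite[Section 3.1]{SBKK}.

\medskip\noindent
{\bf\large Prior modeling.} Fix $\nu>0$, and set
\[
\tau=\nu+\frac p2,\quad m=\lfloor\nu\rfloor+1,\quad \beta=\frac{p}{2\nu+p},\quad N=n^\beta,\quad \eps=\sqrt{N/n}=N^{-\nu/p}.
\]
Given $\vartheta=(\theta,\lambda,k,\gamma)$, the process $W$ is a centered Mat\'ern process with variance $\lambda^2/k$ and range $\gamma$:
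\begin{equation}\label{eq:matern}
\operatorname{Cov}(W(x),W(x'))=\int_{\R^p}\frac{A\,e^{i\omega\cdot(x-x')}}{(\gamma^{-2}+|\omega|^2)^{\tau}}\frac{d\omega}{(2\pi)^p},
\qquad A=\frac{(4\pi)^{p/2}\Gamma(\tau)}{\Gamma(\nu)}\frac{\lambda^2}{k\gamma^{2\nu}} .
\end{equation}
For $\nu=1/2$ the correlation is $e^{-|x-x'|/\gamma}$. We use the following conditions.
\begin{itemize}
\item[I.] The design points are distinct. There are a continuous density $q>0$ on $\X$ and dyadic lengths $\ell_n=o(N^{-1/p})$ such that each dyadic cube $B$ of side $\ell_n$ contains $(1+o(1))\,n\int_Bq$ points, uniformly in $B$.
\item[II.] The set $\Theta$ is compact and convex with nonempty interior. The prior of $\vartheta$ is supported on $\Theta\times[\lambda_-,\lambda_+]\times[k_-,k_+]\times[\gamma_-,\gamma_+]$, where it has a density bounded away from zero. All endpoints are positive and $\lambda_0\in[\lambda_-,\lambda_+]$. Independently, $\alpha\sim\mathcal B(a_0,a_0)$.
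\item[III.] The map $\theta\mapsto f(\cdot,\theta)$ is Lipschitz for the supremum norm. The functions $\delta_\theta$ are bounded in $C^{m-1,1}(\X)$, uniformly in $\theta$. For $\nu<1$, this means that they are uniformly bounded and uniformly Lipschitz.
\item[IV.] The link $h$ is continuous and nondecreasing. It is constant on finitely many disjoint compact intervals of positive length, possibly none, called \emph{plateaus}. Elsewhere it is $C^m$, with $0<\inf h'\le\sup h'<\infty$. If there is a plateau, then $\nu\le1/2$.
\end{itemize}
Condition I holds for regular grids, and almost surely for independent draws from $q$. For $p=1$ and $\nu=1/2$, Condition II covers the priors of \cite{SBKK} once their Jeffreys prior is restricted to an arbitrarily large compact set. Their $\ell^1$ kernel for $p>1$ is not covered.

\medskip\noindent
{\bf\large The loss of a link.} Let $T$ be the finite set of values taken by $h$ on its plateaus. Define
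\[
\sigma_h(t)=\begin{cases}h'(h^{-1}(t)),&t\notin T,\\ 0,&t\in T,\end{cases}
\qquad\qquad \rho_h=\sigma_h^{2\beta}.
\]
Set $I(\theta)=0$ if $\delta_\theta\equiv0$, and otherwise
\begin{equation}\label{eq:rate}
I(\theta)=c_*\int_\X\rho_h(\delta_\theta(x))\,q(x)^\beta dx,\qquad
c_*=\frac{v_p}{(2\pi)^p}\,\frac{(1-\beta)\pi}{2\sin(\pi\beta)}\,A_*^\beta .
\end{equation}
Here $v_p$ is the volume of the unit ball, and $A_*$ is the value of $A$ at $(\lambda,k,\gamma)=(1,k_+,\gamma_+)$. By Fatou's lemma $I$ is lower semicontinuous, so it attains its minimum $I_*$.

\section{Large-sample behavior of the posterior}\label{sec:results}

\begin{theorem}\label{thm:main}
Assume I--IV. Let $F\subset\Theta$ be closed, let $G\subset\Theta$ be relatively open, both nonempty, and let $\eta>0$. With $P_0$-probability tending to one,
\begin{align*}
N^{-1}\log\Pi(\theta\in F\mid Y)&\le-\big(\inf_FI-I_*\big)+\eta,\\
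N^{-1}\log\Pi(\theta\in G\mid Y)&\ge-\big(\inf_GI-I_*\big)-\eta .
\end{align*}
In particular, the posterior mass of every neighborhood of $\operatorname{argmin}I$ tends to one in probability. If the code is inexact, the posterior of $\alpha$ concentrates at $0$.
\end{theorem}

The mechanism is as follows. Every $\theta$ can fit the data, by taking $W$ near $h^{-1}(\delta_\theta)$. Around that function, the prior fluctuations of $h(W)$ are those of $W$ multiplied by the local slope $\sigma_h(\delta_\theta(x))$. The data show no such fluctuations. The marginal likelihood pays for their absence in each of the roughly $N$ cells that the data resolve, and it pays less where the slope is smaller.

The loss $\rho_h$ is constant exactly when $h$ is affine. For an inexact code, $I$ is then constant, in agreement with the known confounding. For every other link satisfying IV, there are inexact codes for which $I$ is not constant. Indeed, take $f(x,\theta)=\theta$, a large $\Theta$, and a smooth $r\not\equiv0$ supported on a small set. Then $I(\theta)$ is uniformly close to a positive multiple of $\rho_h(-\theta)$.

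The passage from links to losses can be inverted.

\begin{corollary}\label{cor:loss}
Let $J$ be a compact interval and let $\rho:\R\to\R$ be of class $C^{m-1}$, which means merely continuous if $\nu<1$. There is a strictly increasing link, depending only on $\rho$, $J$, $\nu$ and $p$, with the following property. Under I--III, if the code is inexact and all the $\delta_\theta$ take their values in $J$, then the posterior of $\theta$ concentrates on the set of minimizers of $\int\rho(\delta_\theta)q^\beta$.
\end{corollary}

\begin{proof}
Adding a constant to $\rho$ and modifying it outside $J$ does not change the minimizers. We may thus assume that $\rho$ lies between two positive constants. Define $h^{-1}(t)=\int_0^t\rho^{-1/(2\beta)}$. Then IV holds and $\rho_h=\rho$.
\end{proof}

For $p=1$, $\nu=1/2$ and a uniform design, the correspondence reads as follows. The second and third links are continued linearly beyond $h^{-1}(J)$.
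\begin{center}
\begin{tabular}{lll}
\hline
Link $h(w)$ & Loss $\rho_h(t)$ & Parameter selected\\
\hline
$w$ & $1$ & none at this order\\
$\tan w$ & $1+t^2$ & $L^2$ parameter of \cite{TW15}\\
$\operatorname{sign}(w)(e^{|w|}-1)$ & $1+|t|$ & $L^1$ parameter\\
$h_{\rm soft}(w)$ & $\one\{t\neq0\}$ & largest validity domain\\
\hline
\end{tabular}
\end{center}

\subsection{Threshold-based allocation}

We now turn to the local diagnostic. Write $\mu(B)=\int_Bq^\beta$.

\begin{theorem}\label{thm:soft}
Assume I--III, with $\nu\le1/2$ and $h=h_{\rm soft}$ for any fixed $s>0$. Suppose that $\theta\mapsto\mu(\VV(\theta))$ has a unique maximizer $\theta^*$, and put $\VV=\VV(\theta^*)$. The following limits hold in $P_0$-probability.
\begin{itemize}
\item[(a)] For every $\eta>0$, $\Pi(|\theta-\theta^*|>\eta\mid Y)\to0$.
\item[(b)] If $\partial\VV$ is Lebesgue-null, then $n^{-1}\sum_{i=1}^n\big|\hat p_i-\one\{x_i\notin\VV\}\big|\to0$.
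\item[(c)] If in addition $\VV\ne\X$, $f(x,\theta)=g(x)\theta$, and $\int_\VV g^\top g$ is invertible, then there is a constant $C$ such that $\Pi(|\theta-\theta^*|>Cn^{-\nu/(2\nu+p)}\mid Y)\to0$.
\end{itemize}
\end{theorem}

Thus, if the physics in the code is exact in some unknown regime, and no wrong parameter is accidentally exact on a set as large, the posterior learns the physical parameter. The discrepancy may leave zero arbitrarily gently, and $s$ needs no tuning for consistency.

\begin{theorem}\label{thm:hard}
Assume I--III, with $h=h_{\rm hard}$ for a fixed $s>0$. Suppose that the code is inexact and that $\min_x|\delta_{\theta_1}(x)|>s$ for some $\theta_1\in\Theta$. Then, for every $\eta>0$, in $P_0$-probability,
\[
\Pi\Big(\min_{x\in\X}|\delta_\theta(x)|\ge s-\eta,\ \alpha\le\eta\ \Big|\ Y\Big)\to1
\qquad\text{and}\qquad \frac1n\sum_{i=1}^n\hat p_i\to1 .
\]
\end{theorem}

A parameter $\theta_1$ exists whenever the code has an intercept with a wide enough range. The failure has a simple cause. A continuous discrepancy that leaves zero must take values of magnitude between $0$ and $s$, and $h_{\rm hard}$ cannot produce them.

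\section{Application to the ball-drop model}\label{sec:ball}

The code studied in \cite{SBKK} is $f(t,\theta)=h_0-g_et^2/2$. Take a regular grid on $[0,1]$, the exponential kernel, and their bounds $k_+=\gamma_+=1$. Then $\beta=1/2$ and $A_*=2$, so the exponent in \eqref{eq:informal} is
\[
-\sqrt{n/8}\,\int_0^1\sigma_h(\delta_\theta(t))\,dt .
\]

Suppose first that an unmodeled force begins at an unknown time $t_1\in(0,1)$, say $r(t)=f(t,\theta^*)+(t-t_1)_+^3$. Then $\VV(\theta^*)=[0,t_1]$, and every other validity domain is finite. With the soft threshold, the posterior recovers $[0,t_1]$ and contracts around $(h_0^*,g_e^*)$ at rate $n^{-1/4}$, however small $t_1$ is. There is no need to fix $g_e$, as was done in \cite{SBKK} to obtain a sharp allocation map. With the hard threshold and a wide range for $h_0$, almost the whole trajectory is eventually flagged. Moreover $\delta_\theta(0)=h_0^*-h_0$, so the posterior misses $h_0^*$ by at least $s-o(1)$.

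Suppose next that drag acts from the start, so that $r$ is analytic and not quadratic. The conclusion for the hard threshold is unchanged. All validity domains are now null, and Theorem~\ref{thm:soft} does not apply. Corollary~\ref{cor:loss} still applies. For instance, a continuous approximation of the loss $\one\{|t|>s\}$ selects the parameters that maximize a smoothed version of the time during which the code is within tolerance $s$.

These statements are asymptotic. At the sample size $n=45$ of \cite{SBKK}, the factor $\sqrt{n/8}$ is only about $2.4$, and our results do not contradict the numerical findings reported there.

\section{Conclusion}\label{sec:conc}

Under Conditions I--IV, a transformation of the discrepancy acts on the calibration parameter as an explicit loss. The idea of \cite{SBKK}, to switch the discrepancy off where it is small, can then deliver both the physical parameter and the validity domain. Soft thresholding achieves this, while a fixed hard threshold can fail on both counts.

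The assumptions delimit the result. We have not treated real discrepancies that jump or are as rough as the prior paths, nor priors that let the amplitude of $W$ tend to zero. For $\nu>1/2$, our bound on the cost of crossing a plateau is no longer negligible, so links with plateaus remain open in that range. We also make no claim about the coverage of credible sets.

\begin{thebibliography}{99}\small
\bibitem{Berman} S.~M. Berman (1973). Local nondeterminism and local times of Gaussian processes. \emph{Indiana Univ. Math. J.} 23, 69--94.
\bibitem{BO} J. Brynjarsd\'ottir and A. O'Hagan (2014). Learning about physical parameters: the importance of model discrepancy. \emph{Inverse Problems} 30, 114007.
\bibitem{DS} T. Dupont and R. Scott (1980). Polynomial approximation of functions in Sobolev spaces. \emph{Math. Comp.} 34, 441--463.
\bibitem{GN} E. Gin\'e and R. Nickl (2016). \emph{Mathematical Foundations of Infinite-Dimensional Statistical Models}. Cambridge University Press.
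\bibitem{GW} M. Gu and L. Wang (2018). Scaled Gaussian stochastic process for computer model calibration and prediction. \emph{SIAM/ASA J. Uncertain. Quantif.} 6, 1555--1583.
\bibitem{Guo} Z. Guo, H. Kang, T.~T. Cai and D.~S. Small (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. \emph{J. R. Stat. Soc. B} 80, 793--815.
\bibitem{JT} S. Jiang and S.~T. Tokdar (2019). Variable selection consistency of Gaussian process regression. arXiv:1912.05738.
\bibitem{JBM} H. Jin, P.~K. Banerjee and G. Mont\'ufar (2021). Learning curves for Gaussian process regression with power-law priors and targets. arXiv:2110.12231.
\bibitem{KMRR} K. Kamary, K. Mengersen, C.~P. Robert and J. Rousseau (2014). Testing hypotheses via a mixture estimation model. arXiv:1412.2044.
\bibitem{KRS} J. Kang, B.~J. Reich and A.-M. Staicu (2018). Scalar-on-image regression via the soft-thresholded Gaussian process. \emph{Biometrika} 105, 165--184.
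\bibitem{KOH} M.~C. Kennedy and A. O'Hagan (2001). Bayesian calibration of computer models. \emph{J. R. Stat. Soc. B} 63, 425--464.
\bibitem{LM} B. Laurent and P. Massart (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 1302--1338.
\bibitem{LZT} C. Li, X. Zhang and R. Tuo (2026). Statistical validation of computer models: global and subdomain hypothesis testing. arXiv:2604.17144.
\bibitem{MBW} A. Mallik, M. Banerjee and M. Woodroofe (2013). Baseline zone estimation in two dimensions. arXiv:1312.6414.
\bibitem{Plumlee} M. Plumlee (2017). Bayesian calibration of inexact computer models. \emph{J. Amer. Statist. Assoc.} 112, 1274--1285.
\bibitem{SKF} M.~W. Seeger, S.~M. Kakade and D.~P. Foster (2008). Information consistency of nonparametric Gaussian process methods. \emph{IEEE Trans. Inform. Theory} 54, 2376--2382.
\bibitem{Snelson} E. Snelson, C.~E. Rasmussen and Z. Ghahramani (2004). Warped Gaussian processes. \emph{Adv. Neural Inf. Process. Syst.} 16.
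\bibitem{SBKK} N. Soleimani, P. Barbillon, K. Kamary and M. Keller (2026). Computer code validation via mixture model estimation. arXiv:2609.27619.
\bibitem{TW15} R. Tuo and C.~F.~J. Wu (2015). Efficient calibration for imperfect computer models. \emph{Ann. Statist.} 43, 2331--2352.
\bibitem{TW16} R. Tuo and C.~F.~J. Wu (2016). A theoretical framework for calibration in computer models: parametrization, estimation and convergence properties. \emph{SIAM/ASA J. Uncertain. Quantif.} 4, 767--795.
\bibitem{Wang} Y. Wang (2026). Where is my physics wrong? Localized and identifiable discovery of model discrepancy. arXiv:2606.23215.
\bibitem{Widom} H. Widom (1963). Asymptotic behavior of the eigenvalues of certain integral equations. \emph{Trans. Amer. Math. Soc.} 109, 278--295.
\bibitem{Woody} S. Woody, N. Ghaffari and L. Hund (2019). Bayesian model calibration for extrapolative prediction via Gibbs posteriors. arXiv:1909.05428.
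\bibitem{XX} F. Xie and Y. Xu (2021). Bayesian projected calibration of computer models. \emph{J. Amer. Statist. Assoc.} 116, 1965--1982.
\end{thebibliography}

\appendix
\section*{Appendix}

Section~\ref{app:prelim} fixes notation and proves the required estimates for the Mat\'ern process. Section~\ref{app:fit} shows that the posterior fits the mean of the data. Sections~\ref{app:upper} and~\ref{app:lower} give matching upper and lower bounds on the marginal likelihood, and prove Theorem~\ref{thm:main}. Section~\ref{app:thresh} proves Theorems~\ref{thm:soft} and~\ref{thm:hard}.

\section{Notation and Gaussian estimates}\label{app:prelim}

Conditions I--III are in force throughout. Dividing $Y,f,r,W,\lambda$ by $\lambda_0$ and replacing $h$ by $h(\lambda_0\,\cdot)/\lambda_0$ leaves $I$ unchanged, so we take $\lambda_0=1$. Positive constants $c,C$ do not depend on $n$ or $\vartheta$, and all estimates are for large $n$. A function $u$ is identified with the vector of its values $u_i=u(x_i)$. Products of vectors are coordinatewise. The Euclidean norm and inner product restricted to $x_i\in B$ are $\|\cdot\|_B$ and $\langle\cdot,\cdot\rangle_B$. Put
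\[
e=Y-r,\qquad D=\xi\,h(W)-\delta_\theta .
\]
Under $P_0$, the vector $e$ is standard normal. Under the joint law $\PP$ of all the variables of the Bayesian model, $e=D+\lambda z$.

Let $Z$ be the ratio of the marginal density of $Y$ under $\PP$ to its density under $P_0$, and put $Z(B)=Z\,\PP(B\mid Y)$. We say that a sequence of events $B_n$ \emph{costs at least} $L$ if there are events $E_n$, depending only on $Y$, such that
\[
P_0(E_n)\to1,\qquad \limsup_n N^{-1}\log\PP(B_n\cap E_n)\le-L .
\]
It has \emph{infinite cost} if this holds for every $L$. A finite union of events that each cost at least $L$ costs at least $L$. As in the usual testing approach to posterior consistency, the identity $\E_0[\one_{E_n}Z(B_n)]=\PP(B_n\cap E_n)$ and Markov's inequality give
\begin{equation}\label{eq:cost}
B_n\text{ costs at least }L\quad\Longrightarrow\quad P_0\big(Z(B_n)\le e^{-(L-\eta)N}\big)\to1\ \text{ for all }\eta>0 .
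\end{equation}

Let $\HH$ be the reproducing kernel Hilbert space of \eqref{eq:matern} on $\R^p$. Its norm is equivalent to that of $H^\tau(\R^p)$, uniformly in $\vartheta$. Let $K$ be the covariance matrix of $W$ on the design. Partition $\X$ into dyadic cubes of side between $N^{-1/p}/2$ and $N^{-1/p}$, called \emph{blocks}. Their number is of order $N$, and a block $Q$ contains $n_Q\asymp\eps^{-2}$ design points. Let $\Lambda_Q$ be the $L^2(Q)$ projection onto polynomials of degree less than $\tau$, and put
\[
R_Q(u)=\eps^{-1}\sup_Q|u-\Lambda_Qu| .
\]
All polynomials below have degree less than $\tau$.

\begin{lemma}\label{lem:blocks}
\begin{itemize}
\item[(a)] For all $L\ge1$, possibly depending on $n$, $\PP\big(\sum_QR_Q(W)^2>CLN\big)\le e^{-LN}$.
\item[(b)] For every block $Q$ and polynomial $\phi$, $\|\phi\|_Q\asymp\eps^{-1}\sup_Q|\phi|$. For each $\kappa>0$ there is $c_\kappa>0$ such that $|\phi_i|\ge c_\kappa\sup_Q|\phi|$ at all but $\kappa n_Q$ of the design points in $Q$.
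\item[(c)] Let $S$ be a fixed finite union of dyadic cubes, and let $a$ be continuous and positive on $\bar S$. Uniformly in $u\in\HH$,
\[
\Big|\,\|au\|_S^2-n\int_Sa^2u^2q\,\Big|\le o(1)\Big(n\int_Sa^2u^2q+\|u\|_\HH^2\Big).
\]
Moreover, $\sup_\X u^2\le C\eps^2(\|u\|^2+\|u\|_\HH^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $|u|_{\tau,Q}$ be the Sobolev--Slobodeckij seminorm of order $\tau$ on $Q$. For disjoint cubes, $\sum_Q|u|_{\tau,Q}^2\le C\|u\|_\HH^2$. On the unit cube, $\|u-\Lambda u\|_{H^\tau}\le C|u|_\tau$ by the Bramble--Hilbert lemma \cite{DS}, and $H^\tau$ embeds in the H\"older space of order $\nu'=\min(\nu,1)/2$. By scaling, on any cube $Q$ of side $\ell\le1$,
\begin{equation}\label{eq:BH}
\sup_Q|u-\Lambda_Qu|\le C\ell^\nu|u|_{\tau,Q}.
\end{equation}
The same bound holds for the $\nu'$-H\"older seminorm of $u-\Lambda_Qu$ after $Q$ is rescaled to the unit cube.

(a) The standard deviation of a continuous linear functional of $W$ is its supremum over the unit ball of $\HH$. Hence the rescaled process $\eps^{-1}(W-\Lambda_QW)$ has bounded variance, and increments with standard deviation at most $C|x-x'|^{\nu'}$. Dudley's entropy bound gives $\E R_Q(W)^2\le C$. The seminorm $(\sum_QR_Q^2)^{1/2}$ thus has mean at most $C\sqrt N$ at $W$. By \eqref{eq:BH} it is at most $C$ on the unit ball of $\HH$. The Gaussian concentration inequality gives (a). See \cite[Chapter 2]{GN} for both inequalities.

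(b) By Condition I, the empirical distribution of the design in a block, rescaled to the unit cube, converges weakly to Lebesgue measure, uniformly over blocks. The polynomials with supremum norm one form a compact set, and each has a null zero set. Both claims follow.

(c) Let $\tilde u$ be $u|_Q$ rescaled to the unit cube. Then
\[
n\int_Qu^2+|u|_{\tau,Q}^2\asymp\eps^{-2}\|\tilde u\|_{H^\tau}^2 .
\]
The unit ball of $H^\tau$ is bounded and equicontinuous. The weak convergence above therefore gives
\[
\Big|\,\|au\|_Q^2-n\int_Qa^2u^2q\,\Big|\le o(1)\,\eps^{-2}\|\tilde u\|_{H^\tau}^2 .
\]
Summing over the blocks in $S$ proves the first claim. With $a=1$, the two displays give $\|\tilde u\|_{H^\tau}^2\le C\eps^2(\|u\|_Q^2+|u|_{\tau,Q}^2)$, which proves the second.
\end{proof}

For a positive semidefinite matrix $M$, write
\[
H_M=M(\Id+M)^{-1},\qquad \Phi(M)=\tfrac12\big\{\log\det(\Id+M)-\tr H_M\big\}.
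\]

\begin{lemma}\label{lem:weyl}
Fix $\gamma$, and let $K$ be given by \eqref{eq:matern} with $A=A_*$. Let $S$ and $a$ be as in Lemma~\ref{lem:blocks}(c). Let $S'$ be obtained from $S$ by deleting at most $2N/\log n$ blocks, and put $M=(a_iK_{ij}a_j)_{x_i,x_j\in S'}$. Then, uniformly in $S'$,
\[
\tr H_M\le\log\det(\Id+M)\le C(\sup a)^{2\beta}N,\qquad \frac{\Phi(M)}N\to c_*\int_Sa^{2\beta}q^\beta .
\]
\end{lemma}

\begin{proof}
Let $\mathcal N(t)$ be the number of eigenvalues of $M$ above $t$. Cut $\X$ into $j$ equal cubes. By \eqref{eq:BH}, $W$ differs from a piecewise polynomial by a process with variance at most $Cj^{-2\nu/p}$. The eigenvalues of $M$ after the first $Cj$ therefore sum to at most $C(\sup a)^2nj^{-2\nu/p}$. It follows that, for every $j\ge1$, the $j$th eigenvalue is at most $C(\sup a)^2nj^{-1/\beta}$. Thus
\begin{equation}\label{eq:count}
\mathcal N(t)\le C(\sup a)^{2\beta}Nt^{-\beta},\qquad t>0 .
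\end{equation}
Integrating against $dt/(1+t)$ gives the first claim.

We use Widom's theorem \cite{Widom} in the following form. If $b\ge0$ is bounded, compactly supported and Riemann integrable, then the integral operator with kernel $\sqrt{b(x)b(x')}\operatorname{Cov}(W(x),W(x'))$ has
\[
(1+o(1))\,(2\pi)^{-p}v_p\,(A/t)^\beta\int b^\beta
\]
eigenvalues above $t$, as $t\to0$. Its nonzero eigenvalues are those of the quadratic form $\int bu^2$ on $\HH$. Similarly, the nonzero eigenvalues of $M$ are those of the form $\|au\|_{S'}^2$ on $\HH$. For $S'=S$, Lemma~\ref{lem:blocks}(c) and the min--max principle, with $b=a^2q\one_S$, give
\begin{equation}\label{eq:weyl}
\frac{\mathcal N(t)}N\to\frac{v_p}{(2\pi)^p}\Big(\frac{A_*}t\Big)^\beta\int_Sa^{2\beta}q^\beta\qquad\text{for each }t>0 .
\end{equation}
For general $S'$, impose $\Lambda_Qu=0$ on the deleted blocks. This defines a subspace of codimension $o(N)$. On it, the form $\|au\|_{S\setminus S'}^2$ has trace $o(n)\eps^2=o(N)$, by \eqref{eq:BH}. For each $t'>0$, this form is therefore at most $t'\|u\|_\HH^2$ on a subspace of codimension $o(N)$. So \eqref{eq:weyl} holds uniformly in $S'$. Finally,
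\[
\Phi(M)=\frac12\int_0^\infty\frac{t\,\mathcal N(t)}{(1+t)^2}\,dt,\qquad
\int_0^\infty\frac{t^{1-\beta}}{(1+t)^2}\,dt=\frac{(1-\beta)\pi}{\sin(\pi\beta)},
\]
and \eqref{eq:count} justifies dominated convergence.
\end{proof}

\section{Fit of the mixture}\label{app:fit}

We first show that the random allocations cannot imitate part of the measurement noise.

\begin{lemma}\label{lem:fit}
Let $h$ satisfy IV or be $h_{\rm hard}$, and let $\eta>0$. The events $\{|\lambda-1|\ge\eta\}$ and $\{\|D\|^2>\eta n\}$ have infinite cost. So does $\{\theta\in U,\ \alpha>\eta\}$, for any closed set $U$ on which $\delta_\theta\not\equiv0$.
\end{lemma}

\begin{proof}
Consider the laws $G*\mathcal N(0,\lambda^2)$, where $G$ is supported on at most three points, $\lambda\in[\lambda_-,\lambda_+]$ and $|\lambda-1|\ge\eta$. Their bounded-Lipschitz distance from $\mathcal N(0,1)$ is at least some $c_\eta>0$. Otherwise, by tightness, some such law would equal $\mathcal N(0,1)$. The characteristic function of $G$ would then be $e^{-(1-\lambda^2)t^2/2}$, which is impossible. By the minimax theorem, for any such $\lambda$ and any $t_1,t_2,t_3\in\R$, there is a $1$-Lipschitz function $\psi$ with $|\psi|\le1$ and
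\begin{equation}\label{eq:sep}
\E\psi(t_j+\lambda z_1)\ge\E\psi(z_1)+c_\eta,\qquad j=1,2,3 .
\end{equation}

Fix a small $\kappa>0$. Apply Lemma~\ref{lem:blocks}(a) with $L$ a small multiple of $\kappa^4n/N$. Outside an event of probability $e^{-cn}$, we have $\|W\|\le n$, and $W$ is within $\kappa^2\sqrt n/2$ of the space of blockwise polynomials, whose dimension is $O(N)$. Hence there is a deterministic set of $e^{O(N\log n)}=e^{o(n)}$ triples $(\theta',\lambda',w)$, all with $|\lambda'-1|\ge\eta$, with the following property. Outside that event, whenever $|\lambda-1|\ge\eta$, some triple satisfies $|\theta-\theta'|\le\kappa$, $|\lambda-\lambda'|\le\kappa$, and $|W_i-w_i|\le\kappa$ for all but $\kappa^2n$ indices. At these indices, $D_i$ is within $C\kappa$ of one of
\[
-\delta_{\theta'}(x_i),\qquad h(w_i-\kappa)-\delta_{\theta'}(x_i),\qquad h(w_i+\kappa)-\delta_{\theta'}(x_i).
\]
For $h_{\rm hard}$ this uses $\kappa<s$. Choose $\psi_i$ as in \eqref{eq:sep} for these three points and $\lambda'$. Let $E_n$ be the event that
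\[
\sum_i\{\psi_i(e_i)-\E\psi_i(z_1)\}\le c_\eta n/2\qquad\text{for every triple}.
\]
Hoeffding's inequality and a union bound give $P_0(E_n)\to1$. Under $\PP$, given $(\vartheta,W,\xi)$, the $e_i$ are independent. For the approximating triple, the sum has mean at least $(c_\eta-C\kappa)n\ge3c_\eta n/4$. Hoeffding's inequality then gives $\PP(E_n,\ |\lambda-1|\ge\eta)\le e^{-cn}$.

For the second event, let $\eta'$ be much smaller than $\eta$. We may now assume $|\lambda-1|<\eta'$, and include in $E_n$ the event $\|e\|^2\le(1+\eta')n$. Given $D$ with $\|D\|^2>\eta n$, with probability $1-e^{-cn}$,
\[
\|D+\lambda z\|^2\ge\tfrac12\|D\|^2+(1-4\eta')n>(1+\eta')n .
\]

For the last event, compactness and III show that, for each $\theta\in U$, at least $cn$ indices have $|\delta_\theta(x_i)|\ge c$. If $\alpha>\eta$, then a fraction at least $\eta/2$ of them have $\xi_i=0$, except with probability $e^{-cn}$. These indices have $|D_i|\ge c$, so the result for the second event applies.
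\end{proof}

For $\alpha<1$, put
\[
\bar\delta=\frac{\delta_\theta}{1-\alpha},\qquad \Delta=h(W)-\bar\delta,\qquad b=\xi\bar\delta-\delta_\theta .
\]
Then, under $\PP$,
\begin{equation}\label{eq:decomp}
e=\xi\Delta+b+\lambda z .
\end{equation}
Let $P$ be the orthogonal projection of $\R^n$ onto blockwise polynomials, and define
\[
\Gamma_Q=1+R_Q(W)+\|P(\xi\Delta)\|_Q .
\]

\begin{lemma}\label{lem:gamma}
For each $\alpha_1<1$ there is $C$ such that, for all $L\ge1$, the event $\{\alpha\le\alpha_1,\ \sum_Q\Gamma_Q^2>CLN\}$ costs at least $L$.
\end{lemma}

\begin{proof}
The rank of $P$ is $O(N)$, so $P_0(\|Pe\|^2\le CN)\to1$. Given $(\vartheta,\alpha)$, the coordinates of $b+\lambda z$ are independent, centered and uniformly sub-Gaussian. A union bound over a $1/2$-net of the unit sphere in the range of $P$ gives $\|P(b+\lambda z)\|^2\le CLN$ with probability at least $1-e^{-LN}$. Now use \eqref{eq:decomp} and Lemma~\ref{lem:blocks}(a).
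\end{proof}

\section{Upper bound on the marginal likelihood}\label{app:upper}

The next result records which variables carry the cost. This will be needed for Theorem~\ref{thm:soft}.

\begin{proposition}\label{prop:upper}
Assume IV and $\delta_{\theta_0}\not\equiv0$. Let $S$ be a finite union of dyadic cubes with $\delta_{\theta_0}(\bar S)\cap T=\emptyset$, and put
\[
I_S=c_*\int_S\rho_h(\delta_{\theta_0})\,q^\beta .
\]
For all $L\ge1$ and $\eta>0$, there are a neighborhood $U$ of $\theta_0$ and events $G_n$, determined by $\vartheta,\alpha,\xi,z$ and $(W_i)_{x_i\in S}$, such that
\[
\PP(G_n)\le e^{-(I_S-\eta)N}\qquad\text{and}\qquad \{\theta\in U\}\setminus G_n\ \text{ costs at least }L .
\]
\end{proposition}

\begin{proof}
Put $a=\sigma_h\circ\delta_{\theta_0}$, which is continuous and positive on $\bar S$. Let $\kappa\in(0,1/L)$ be small. Unless marked otherwise, constants in this proof may depend on $S$ but not on $\kappa$ or $L$.

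Choose a closed neighborhood $U$ and $\kappa'\in(0,\kappa)$ so that the following holds for $\theta\in U$ and $\alpha\le\kappa'$. We have $\delta_\theta\not\equiv0$, the function $\bar\delta$ maps $\bar S$ into a compact subset of $\R\setminus T$ chosen independently of $\kappa$, and $w=h^{-1}\circ\bar\delta$ satisfies
\begin{equation}\label{eq:slope}
|h'(w(x)+v)-a(x)|\le\kappa\qquad(x\in S,\ |v|\le\kappa').
\end{equation}
By Lemmas~\ref{lem:fit} and~\ref{lem:gamma}, after discarding an event that costs at least $L$, we may assume
\begin{equation}\label{eq:restr}
\theta\in U,\qquad\alpha\le\kappa',\qquad|\lambda-1|\le\kappa,
\end{equation}
and also $\sum_Q\Gamma_Q^2\le CLN$.

Put $V=W-w$ on $S$, so that $\Delta_i=h(w_i+V_i)-h(w_i)$. The values of $w$ stay away from the plateaus, whose total length is finite. Hence
\begin{equation}\label{eq:mono}
\Delta_iV_i\ge cV_i^2,\qquad|\Delta_i|\le C|V_i| .
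\end{equation}
By III and Taylor's formula, $R_Q(w)\le C\eps^{-1}N^{-m/p}\le C$ for $Q\subset S$. So $R_Q(V)\le C\Gamma_Q$.

\medskip\noindent\emph{Step 1: $V$ is small on most blocks.}
Call a block \emph{full} if at most $2\kappa n_Q$ of its $\xi_i$ vanish. Given $\alpha\le\kappa$, blocks fail to be full independently, each with probability at most $e^{-c_\kappa n/N}$. The probability that more than $N/\log n$ of them fail is at most $2^{CN}e^{-c_\kappa n/\log n}$. This event has infinite cost, and we discard it.

Let $Q\subset S$ be full, and put $\phi=\Lambda_QV$. Then $\|V-\phi\|_Q\le C\Gamma_Q$. For small $\kappa$, Lemma~\ref{lem:blocks}(b) gives $\|\xi\phi\|_Q^2\ge\frac12\|\phi\|_Q^2$, and so $\|\xi V\|_Q^2\ge\frac14\|\phi\|_Q^2-C\Gamma_Q^2$. On the other hand, by \eqref{eq:mono},
\[
c\|\xi V\|_Q^2\le\langle\xi\Delta,V\rangle_Q=\langle P(\xi\Delta),\phi\rangle_Q+\langle\xi\Delta,V-\phi\rangle_Q\le C\Gamma_Q\big(\|\phi\|_Q+\Gamma_Q\big).
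\]
Thus $\|\phi\|_Q\le C\Gamma_Q$. Using Lemma~\ref{lem:blocks}(b) again,
\begin{equation}\label{eq:supV}
\sup_Q|V|\le C\eps\,\Gamma_Q .
\end{equation}

\medskip\noindent\emph{Step 2: linearization.}
Let $\mathcal S$ be the family of sets obtained from $S$ by deleting at most $2N/\log n$ blocks. It has $e^{o(N)}$ members. The union $S'$ of the full blocks of $S$ with $\Gamma_Q\le\log n$ belongs to $\mathcal S$. On $S'$ we have $|V|\le C\eps\log n\le\kappa'$, so \eqref{eq:slope} gives
\[
|\xi_i\Delta_i-a_iV_i|\le\kappa|V_i|+C(1-\xi_i)|V_i| .
\]
By fullness and \eqref{eq:supV}, the vector $X=aV+b+\lambda z$ satisfies
\begin{equation}\label{eq:lin}
\|e-X\|_{S'}^2\le C\kappa\sum_Q\Gamma_Q^2\le C\kappa LN .
\end{equation}

\medskip\noindent\emph{Step 3: a quadratic test.}
For each $S'\in\mathcal S$, let $M$ be the matrix of Lemma~\ref{lem:weyl} with $\gamma=\gamma_-$, and restrict vectors to $S'$. Under $P_0$, the inequality of \cite{LM} reads
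\[
P_0\Big(e^\top H_Me>\tr H_M+2\sqrt{t\tr H_M^2}+2t\Big)\le e^{-t},
\]
since $0\preceq H_M\preceq\Id$. As $\tr H_M^2\le CN$, a union bound shows that, with $P_0$-probability tending to one,
\[
e^\top H_Me\le\tr H_M+\kappa N\qquad\text{for all }S'\in\mathcal S .
\]
Together with \eqref{eq:lin}, this implies
\begin{equation}\label{eq:small}
X^\top H_MX\le\tr H_M+C\sqrt{\kappa L}\,N
\end{equation}
for some $S'\in\mathcal S$. Let $G_n$ be the event that \eqref{eq:restr} holds and that \eqref{eq:small} holds for some $S'\in\mathcal S$. It depends only on the stated variables, and we have shown that $\{\theta\in U\}\setminus G_n$ costs at least $L$.

It remains to bound $\PP(G_n)$. Fix $S'\in\mathcal S$ and condition on $(\vartheta,\alpha,\xi)$ satisfying \eqref{eq:restr}. Then $X$ is Gaussian. Since $A\ge\lambda^2A_*$ and $\gamma\ge\gamma_-$, comparison of spectral densities shows that its covariance satisfies $\Sigma_X\succeq(1-\kappa)^2(\Id+M)$. Whatever the mean of $X$,
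\begin{align*}
\E\,e^{-X^\top H_MX/2}&\le\det\big(\Id+H_M^{1/2}\Sigma_XH_M^{1/2}\big)^{-1/2}\\
&\le\det\big(\Id+(1-\kappa)^2M\big)^{-1/2}\le\det(\Id+M)^{-(1-\kappa)^2/2}.
\end{align*}
By Markov's inequality, \eqref{eq:small} has probability at most $\exp\{-\Phi(M)+C\sqrt{\kappa L}\,N\}$. Sum over $\mathcal S$, apply Lemma~\ref{lem:weyl}, and take $\kappa$ small.
\end{proof}

The relatively open set $\{x:\delta_{\theta_0}(x)\notin T\}$ can be exhausted by sets $S$ as above. Hence, for every $\theta_0$ and $\eta>0$, there is a neighborhood $U$ of $\theta_0$ such that
\begin{equation}\label{eq:local}
\{\theta\in U\}\ \text{ costs at least }\ I(\theta_0)-\eta .
\end{equation}
When $I(\theta_0)=0$, this holds trivially.

\section{Lower bound and proof of Theorem~\ref{thm:main}}\label{app:lower}

Fix $\theta_0$, a neighborhood $U$ of it, and $\eta\in(0,1]$. Let $a$ be continuous on $\X$ with $\eta\le a\le C$, and let $u=u_n\in H^\tau(\R^p)$ be deterministic. For $\vartheta$ within $1/n$ of $(\theta_0,1,k_+,\gamma_+)$, define
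\[
\Sigma=\big(K^{-1}+\operatorname{diag}(a^2)\big)^{-1},\qquad M=(a_iK_{ij}a_j).
\]
In this section $e$ is standard normal, and $V$ is an auxiliary vector with law $\mathcal N(\Sigma(ae),\Sigma)$ given $e$. The linearization error is
\[
\mathcal E_i=h(u_i+V_i)-\delta_\theta(x_i)-a_iV_i .
\]
Each pair $(e_i,V_i)$ is centered Gaussian, and
\begin{equation}\label{eq:var}
\operatorname{Cov}(e_i,V_i)=a_i\Sigma_{ii},\qquad \Sigma_{ii}\le\operatorname{Var}V_i\le2\Sigma_{ii}\le C\eps^2/\eta^2 .
\end{equation}
The last inequality follows from Lemma~\ref{lem:blocks}(c), because $\Sigma_{ii}$ is the supremum of $v(x_i)^2$ subject to $\|v\|_\HH^2+\|av\|^2\le1$. In the Loewner order, $K$ is within a factor $1+O(1/n)$ of the matrix with parameters $(A_*,\gamma_+)$. Lemma~\ref{lem:weyl} therefore applies to $M$ and to $\eta^2K$, and gives
\begin{equation}\label{eq:traces}
\E\|aV\|^2\le2\tr H_M\le CN,\qquad \E\|\eta V\|^2\le2\tr H_{\eta^2K}\le C\eta^{2\beta}N .
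\end{equation}

\begin{lemma}\label{lem:var}
Let $h$ be measurable. Suppose that $\E\|\mathcal E\|^2\le\chi N$ for a constant $\chi$ and all $\vartheta$ as above. Then
\[
\E_0\log Z(\theta\in U)\ge-N\Big(c_*\int_\X a^{2\beta}q^\beta+C\sqrt\chi+\chi+o(1)\Big)-C\|u\|_{H^\tau}^2 .
\]
\end{lemma}

\begin{proof}
Restrict the prior to these $\vartheta$, to $\alpha\le1/n$ and to $\xi\equiv1$. This event has prior probability at least $n^{-C}$. By Jensen's inequality, it suffices to bound the expected logarithm of the integral over $W$ for each $\vartheta$. That logarithm is at least the mean log-likelihood ratio under the law of $u+V$ given $e$, minus the Kullback--Leibler divergence of this law from $\mathcal N(0,K)$.

With $W=u+V$ we have $D=aV+\mathcal E$. Since $|\lambda-1|\le1/n$ and $\E\|e-D\|^2=O(n)$, the expected log-likelihood ratio is
\[
\E\big[\langle e,aV\rangle-\tfrac12\|aV\|^2\big]+\E\langle e-aV,\mathcal E\rangle-\tfrac12\E\|\mathcal E\|^2+O(1).
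\]
Since $\E V=0$, the shift by $u$ increases the expected divergence by $\frac12u^\top K^{-1}u\le C\|u\|_{H^\tau}^2$. The law of $V$ given $e$ is the exact posterior in the Gaussian linear model $e=aV+z$. So the first term above, minus the expected divergence without the shift, equals
\[
\E\big[-\tfrac12\log\det(\Id+M)+\tfrac12e^\top H_Me\big]=-\Phi(M).
\]
Finally, $\mathcal E_i$ is a function of $V_i$, and \eqref{eq:var} gives $|\E(e_i-a_iV_i\mid V_i)|\le a_i|V_i|$. By \eqref{eq:traces} and the Cauchy--Schwarz inequality, the second term is at most $C\sqrt\chi\,N$ in absolute value. Lemma~\ref{lem:weyl} completes the proof.
\end{proof}

\begin{proposition}\label{prop:lower}
Under IV, $\liminf_nN^{-1}\E_0\log Z(\theta\in U)\ge-I(\theta_0)$.
\end{proposition}

\begin{proof}
Write $\delta=\delta_{\theta_0}$. If $\delta\equiv0$, restrict the prior to the same $\vartheta$, to $\alpha\ge1-1/n$ and to $\xi\equiv0$. This gives $\E_0\log Z(\theta\in U)\ge-C\log n$. From now on, assume $\delta\not\equiv0$.

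\medskip\noindent\emph{Choice of $u$.}
Let $\iota_n:\R\to\R$ equal $h^{-1}$ at distance at least $\eps/\eta$ from $T$. Let it send each point of $T$ to the midpoint of its plateau, and be linear on the remaining intervals. Then $|h(\iota_n(t))-t|\le\eps/\eta$, and $\iota_n$ has Lipschitz constant at most $C\eta/\eps$.

Extend $\delta$ to a $C^{m-1,1}$ function on $\R^p$. Let $v$ be $\iota_n\circ\delta$ multiplied by a fixed smooth cutoff equal to one on $\X$. Put $\Omega=N^{1/p}$, and define $u$ by $\hat u(\omega)=\hat v(\omega)\varphi(\omega/\Omega)$, where $\varphi$ is smooth, even, compactly supported and equal to one near $0$.

If $T$ is empty, $v$ is a fixed $C^{m-1,1}$ function. Since $m>\nu$,
\[
\|u-v\|_\infty\le C\Omega^{-m}=o(\eps),\qquad\|u\|_{H^\tau}^2\le C(1+\Omega^{2\tau-2m})=o(N).
\]
If $T$ is not empty, the Lipschitz bound on $v$ gives
\[
\|u-v\|_\infty\le\frac{C\eta}{\eps\Omega},\qquad
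\|u\|_{H^\tau}^2\le C(1+\Omega^{2\tau-2})\frac{\eta^2}{\eps^2}=C\eta^2\big(\Omega^{2\nu}+\Omega^{p+4\nu-2}\big).
\]
In this case $\nu\le1/2$, so $\Omega^{-1}\le\eps^2$ and both exponents are at most $p$. In either case,
\begin{equation}\label{eq:u}
\sup_\X|u-\iota_n\circ\delta|\le C\eta\eps,\qquad\|u\|_{H^\tau}^2\le C\eta^2N .
\end{equation}

\medskip\noindent\emph{Choice of $a$.}
Let $d_T(x)$ be the distance from $\delta(x)$ to $T$, taken to be infinite if $T$ is empty. For $\eta_1>0$, put
\[
a=\eta+\min(1,d_T/\eta_1)\,\sigma_h\circ\delta .
\]
This function is continuous, and bounded uniformly in $\eta$ and $\eta_1$.

\medskip\noindent\emph{The linearization error.}
Since $h$ is Lipschitz, \eqref{eq:u} and III show that $\mathcal E_i$ is within $C\eta\eps$ of
\[
\mathcal E_i'=h(\iota_n(\delta_i)+V_i)-\delta_i-a_iV_i .
\]
By \eqref{eq:var}, $V_i$ is Gaussian with standard deviation $O(\eps)$. We distinguish three cases, in which $o(\eps)$ is meant in mean square and uniformly in $i$.
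\begin{itemize}
\item If $d_T(x_i)\ge\eta_1$, then $\iota_n(\delta_i)=h^{-1}(\delta_i)$ lies in a fixed compact set away from the plateaus. A first-order expansion gives $\mathcal E_i'=-\eta V_i+o(\eps)$.
\item If $d_T(x_i)\le\eps^2$, then $\iota_n(\delta_i)$ is within $o(1)$ of the midpoint of a plateau, and $a_i=\eta+o(1)$. The point $\iota_n(\delta_i)+V_i$ leaves the plateau only if $|V_i|>c$. Again $\mathcal E_i'=-\eta V_i+o(\eps)$.
\item Otherwise, $\E(\mathcal E_i')^2\le C\eps^2/\eta^2$. This case requires a plateau, so $\ell_n=o(\eps^2)$. As $d_T$ is Lipschitz, the dyadic cube of side $\ell_n$ containing $x_i$ lies in $\{0<d_T<2\eta_1\}$. By Condition I, there are at most $Cn\operatorname{vol}\{0<d_T<2\eta_1\}$ such indices.
\end{itemize}
With \eqref{eq:traces}, these bounds give $\E\|\mathcal E\|^2\le\chi N$, where
\[
\chi=C\big(\eta^{2\beta}+\eta^{-2}\operatorname{vol}\{0<d_T<2\eta_1\}\big).
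\]
Apply Lemma~\ref{lem:var}, let $\eta_1\to0$, and then let $\eta\to0$. We have $\chi\to0$, and $c_*\int a^{2\beta}q^\beta\to I(\theta_0)$ by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Cover $F$ by finitely many neighborhoods satisfying \eqref{eq:local}. By \eqref{eq:cost},
\begin{equation}\label{eq:ZF}
N^{-1}\log Z(\theta\in F)\le-\inf_FI+o_{P_0}(1).
\end{equation}
Next, let $\theta_0\in G$ and $\eta>0$. Choose $U\subset G$ satisfying \eqref{eq:local}, and put
\[
\Xi_n=N^{-1}\log Z(\theta\in U)+I(\theta_0)-2\eta .
\]
By \eqref{eq:cost}, $P_0(\Xi_n>0)\to0$. The positive parts $\Xi_n^+$ are uniformly integrable because $\E_0Z=1$, so $\E_0\Xi_n^+\to0$. Proposition~\ref{prop:lower} now gives $\limsup\E_0\Xi_n^-\le2\eta$. Hence $\limsup P_0(\Xi_n<-\sqrt\eta)\le2\sqrt\eta$. Since $Z(\theta\in G)\ge Z(\theta\in U)$, and $\eta$ and $\theta_0$ are arbitrary,
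\begin{equation}\label{eq:ZG}
N^{-1}\log Z(\theta\in G)\ge-\inf_GI-o_{P_0}(1).
\end{equation}
Taking $F=G=\Theta$ shows that $N^{-1}\log Z\to-I_*$ in probability. Subtracting this from \eqref{eq:ZF} and \eqref{eq:ZG} gives the two inequalities of the theorem. Concentration follows because $I$ is lower semicontinuous on a compact set. By \eqref{eq:cost}, every event that costs more than $I_*$ has vanishing posterior probability. The claim on $\alpha$ thus follows from Lemma~\ref{lem:fit}.
\end{proof}

\section{Proofs for the thresholded allocations}\label{app:thresh}

\begin{proof}[Proof of Theorem~\ref{thm:soft}]
The soft threshold satisfies IV, with $T=\{0\}$ and $I(\theta)=c_*\mu(\X\setminus\VV(\theta))$. Part (a) follows from Theorem~\ref{thm:main}.

For (b), fix $\kappa\in(0,1)$. Let $B_n$ be the event that at least $\kappa n$ design points in $\VV$ have $\zeta_i=1$. The main task is to show that $\Pi(B_n\mid Y)\to0$. By Hoeffding's inequality, $B_n\cap\{\alpha>1-\kappa/2\}$ has infinite cost. By Lemma~\ref{lem:gamma} with $L=I_*+1$, we may therefore work on the event
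\begin{equation}\label{eq:work}
\alpha\le1-\kappa/2,\qquad\sum_Q\Gamma_Q^2\le CN .
\end{equation}
In Steps 1 and 2, constants may depend on $\kappa$.

\medskip\noindent\emph{Step 1: a flagged point is usually near a prescribed level.}
In each block $Q$, choose a point $x_Q$ and a number $w_Q$ with $h(w_Q)=\bar\delta(x_Q)$. Put
\[
\phi=\Lambda_QW-w_Q,\qquad\tilde\Delta_i=h(w_Q+\phi_i)-h(w_Q).
\]
Both $h$ and $\bar\delta$ are Lipschitz, and $N^{-1/p}\le\eps$, so $|\Delta_i-\tilde\Delta_i|\le C\eps\Gamma_Q$. Since $h$ is monotone, $\tilde\Delta_i\phi_i\ge0$. Therefore
\[
\sum_{x_i\in Q}\xi_i|\tilde\Delta_i||\phi_i|=\langle\xi\tilde\Delta,\phi\rangle_Q\le C\Gamma_Q\|\phi\|_Q\le C\eps^{-1}\Gamma_Q\sup_Q|\phi| .
\]
By Lemma~\ref{lem:blocks}(b), after at most $\kappa n_Q/4$ indices are removed, the sum of $\xi_i|\tilde\Delta_i|$ over $Q$ is at most $C\Gamma_Q/\eps$. This is also true if $\phi\equiv0$. The same bound follows for the sum of $\xi_i|\Delta_i|$. By \eqref{eq:work} and the Cauchy--Schwarz inequality, the total over all blocks is at most $CN/\eps=Cn\eps$. Hence, for a constant $C_1$,
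\begin{equation}\label{eq:close}
\xi_i|\Delta_i|\le C_1\eps\qquad\text{for all but }\kappa n/2\text{ indices}.
\end{equation}
Call $i$ a \emph{hit} if $x_i\in\VV$ and $W_i$ is within $C_1\eps$ of $\bar\delta_i+s$ or of $\bar\delta_i-s$. If $\zeta_i=1$, then $\xi_i=1$ and $h(W_i)=W_i\mp s$. So $B_n$ and \eqref{eq:work} together imply that there are at least $\kappa n/2$ hits.

\medskip\noindent\emph{Step 2: many hits have an additional cost.}
We use the moment method based on local nondeterminism \cite{Berman}. Let $S$ be a finite union of dyadic cubes with $\bar S\cap\VV=\emptyset$. Condition on $\vartheta,\alpha,\xi,z$ and $(W_i)_{x_i\in S}$.

A smooth bump of height one and radius $\varrho\le1$ has squared $\HH$-norm at most $C\varrho^{-2\nu}$. The conditional variance of $W(x)$, given its values at finitely many points farther than $\varrho$ from $x$, is therefore at least $c\varrho^{2\nu}$. Take $\varrho=C_2N^{-1/p}$ with $C_2\ge1$. For large $n$, this is less than the distance from $S$ to $\VV$. Given also the values of $W$ at any design points farther than $\varrho$ from $x_i$, the probability that $i$ is a hit is at most $CC_1C_2^{-\nu}$. Choose $C_2$ so that this is at most $\kappa/12$.

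A ball of radius $\varrho$ contains at most $CC_2^pn/N$ design points. Choose $c_1>0$ so that $j=\lceil c_1N\rceil$ such balls contain at most $\kappa n/4$ points in total. If there are at least $\kappa n/2$ hits, then successive selection produces at least $(\kappa n/4)^j$ ordered $j$-tuples of hits with mutual distances above $\varrho$. By successive conditioning, the expected number of such tuples is at most $(\kappa n/12)^j$. The conditional probability of at least $\kappa n/2$ hits is thus at most $3^{-j}\le e^{-c_1N}$. The constant $c_1$ does not depend on $S$.

Suppose that $\VV\ne\X$. Choose $S$ with $I_S\ge I_*-c_1/4$, and apply Proposition~\ref{prop:upper} at $\theta^*$ with $\eta=c_1/4$ and $L=I_*+1$. The event $G_n$ is determined by the conditioning variables, so
\[
\PP(G_n,\ \text{at least }\kappa n/2\text{ hits})\le e^{-(I_*+c_1/2)N}.
\]
Hence $B_n\cap\{\theta\in U\}$ costs more than $I_*$. If $\VV=\X$, then $I_*=0$, and the same conclusion holds with $S$ empty, $U=\Theta$ and $G_n$ the whole space. With (a), this proves $\Pi(B_n\mid Y)\to0$.

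\medskip\noindent\emph{Step 3: points outside $\VV$.}
Let $S$ be any finite union of dyadic cubes with $\bar S\cap\VV=\emptyset$. For $\theta$ near $\theta^*$, the function $|\delta_\theta|$ is bounded away from zero on $S$. If $\zeta_i=0$, then $|D_i|=|\delta_\theta(x_i)|$. By (a) and Lemma~\ref{lem:fit}, with posterior probability tending to one, at most $\kappa n$ points of $S$ have $\zeta_i=0$. Since $\partial\VV$ is null, $S$ can be chosen so that at most $\kappa n$ design points lie outside $S\cup\VV$.

With posterior probability tending to one, the fraction of indices with $\zeta_i\ne\one\{x_i\notin\VV\}$ is therefore at most $3\kappa$. The posterior mean of this fraction is $n^{-1}\sum_i|\hat p_i-\one\{x_i\notin\VV\}|$. As $\kappa$ is arbitrary, (b) follows.

\medskip\noindent\emph{Step 4: the rate.}
Assume the conditions of (c). By (a) and Lemma~\ref{lem:fit}, with posterior probability tending to one, $\alpha\le\kappa/2$ and at most $\kappa n$ of the $\xi_i$ vanish. We may also assume that \eqref{eq:close} holds and that $B_n$ fails. Then all but $3\kappa n$ of the points of $\VV$ have $\xi_i=1$, $h(W_i)=0$ and $|\Delta_i|\le C_1\eps$. At these points, $|g(x_i)(\theta-\theta^*)|\le C_1\eps$. The function $g$ is continuous by III, and $\partial\VV$ is null, so
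\[
c\,|\theta-\theta^*|^2\le\frac1n\|g(\theta-\theta^*)\|_\VV^2\le C_1^2\eps^2+3\kappa\sup_\X|g|^2\,|\theta-\theta^*|^2 ,
\]
where $c$ does not depend on $\kappa$. Taking $\kappa$ small proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Apply Lemma~\ref{lem:var} at $\theta_1$, with $a\equiv1$ and with the function $u$ constructed in Proposition~\ref{prop:lower} for the identity link. Then $|u|\ge s+c$ on $\X$, so $h(u_i+V_i)=u_i+V_i$ unless $|V_i|\ge c$. Hence $|\mathcal E_i|\le o(\eps)+s\one\{|V_i|\ge c\}$, and \eqref{eq:var} gives $\E\|\mathcal E\|^2=o(N)$. It follows that $\E_0\log Z\ge-CN$. Since $\E_0(\log Z)^+\le1$, the sequence $N^{-1}\log Z$ is bounded in probability. By \eqref{eq:cost}, events of infinite cost have vanishing posterior probability. Lemma~\ref{lem:fit} then shows that the posteriors of $\alpha$ and of $\|D\|^2/n$ concentrate at zero.

We may assume $\eta<s$. The code is inexact and $\Theta$ is compact, so there is $c_2\in(0,s-\eta)$ with $\max|\delta_\theta|\ge c_2$ for all $\theta$. Suppose that $\min|\delta_\theta|<s-\eta$. Since $\X$ is connected, $|\delta_\theta|$ takes a value in $[c_2,s-\eta]$. By I and III, at least $cn$ design points then satisfy
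\[
c_2/2\le|\delta_\theta(x_i)|\le s-\eta/2 .
\]
But $\xi_ih(W_i)$ is either zero or larger than $s$ in magnitude. So $|D_i|\ge\min(c_2,\eta)/2$ at all these points, and $\|D\|^2\ge cn$. This event has vanishing posterior probability, which proves the first claim.

Finally, if $\min|\delta_\theta|\ge s-\eta$, every index with $\zeta_i=0$ has $|D_i|\ge s-\eta$. The fraction of such indices is at most $\|D\|^2/\{n(s-\eta)^2\}$, and it is also at most one. Its posterior mean, which equals $1-n^{-1}\sum_i\hat p_i$, therefore tends to zero.
\end{proof}

\end{document}
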